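\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Coordinated Sampling of Random Walks:\\ Tight Quasi-Polynomial Bounds for Min-Wise Hashing of Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinated sampling draws from different distributions with shared randomness, so that similar distributions are likely to return the same sample. Min-wise hashing does this optimally, but it enumerates the support. This is infeasible for sequences of length $k$, such as the labels seen by a random walk, the words accepted by an automaton, or the output of a language model.

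We determine the cost of coordinated sampling when a distribution on sequences is accessed through its next-letter probabilities. An independent sample takes $k$ queries. A coordinated sample takes $k^{\Theta(\sqrt{\log k})}$. Our algorithm samples exactly, and it attains the collision probability of ideal min-wise hashing up to any fixed additive error. Our lower bound holds for all adaptive algorithms, over a binary alphabet, even if they only need a small constant collision probability for distributions at a small constant distance.

The algorithm yields interpretable node embeddings that compare structural roles across different graphs. It also yields quasi-polynomial min-wise hashing for every family of sets whose prefixes can be approximately counted.
\end{abstract}

\section{Introduction}

Many methods for learning from graphs describe a node by what a random walk from it encounters. Independent walks from two similar nodes rarely return the same result, so a single sample says little about similarity. Kutzkov's COLOGNE framework~\cite{cologne} therefore uses \emph{coordinated} samples. Each node of the graph receives a random priority, and each neighborhood is represented by its best member, as in min-wise hashing~\cite{minwise}. These samples are the coordinates of an interpretable embedding. They can collide only if the neighborhoods overlap, and Kutzkov asks whether sampling can be combined with node labels to capture structural roles.

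Consider two banks with no account in common. Each labels its accounts as shop, employer, household and so on. Two accounts play a similar role if $k$-step random walks from them see similar distributions of label sequences. Each bank would like to draw one sequence per account, on its own, so that accounts with similar roles often receive the same sequence.

There are two standard methods. The first gives a priority to every sequence. For distributions at total variation distance $\delta$ it collides with probability at least $(1-\delta)/(1+\delta)$, which is optimal in terms of $\delta$~\cite{bavarian}, but its cost is exponential in $k$. The second coordinates one letter at a time, which is fast but loses a little at every step. For example, $k$ fair bits and $k$ bits of bias $\delta/\sqrt k$ are at distance $O(\delta)$, yet they collide with probability at most $e^{-\delta\sqrt k}$. The same difficulty arises whenever a combinatorial object or a text is generated piece by piece. Independent sampling reduces to counting~\cite{jvv}. We ask what the corresponding reduction costs for coordinated sampling.

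Our contributions are the following.
\begin{itemize}
\item {\bf A quasi-polynomial sampler.} With $k^{O(\sqrt{\log k}/\varepsilon)}$ queries for next-letter probabilities we draw an exact sample. The collision probability is at least that of ideal min-wise hashing minus $\varepsilon$ (Theorem~\ref{thm:ub}). We know of no earlier subexponential method with this guarantee.
\item {\bf A matching lower bound.} Any constant collision probability at any constant distance requires $k^{\Omega(\sqrt{\log k})}$ queries (Theorem~\ref{thm:lb}). In particular, there is no black-box polynomial reduction from coordinated sampling to counting.
\item {\bf Embeddings for structural roles.} Random-walk sampling and $L_0$, $L_1$ and $L_2$ sampling of label sequences can all be coordinated between graphs that are processed separately.
\end{itemize}

\section{Organization of the paper}

Section~\ref{sec:notation} defines the model and explains the main ideas. Section~\ref{sec:main} describes the recursive procedure behind the sampler, proves the lower bound, and then proves the upper bound. Applications are in Section~\ref{sec:ext}, earlier work in Section~\ref{sec:prev}, and open problems in Section~\ref{sec:concl}.

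\section{Notation and overview of techniques}\label{sec:notation}

Let $P$ be a distribution on $\Sigma^k$, where $\Sigma$ is finite and $k\ge2$. We write $x_{\le j}$ and $x_{<j}$ for prefixes of $x$. For an interval $I$, the letters in $I$ are $x_I$ and the letters before $I$ are $x_{<I}$. A \emph{query} at a prefix $v$ with $|v|<k$ returns the distribution $P(\cdot\mid v)$ of the next letter. A \emph{sampler} has query access to one distribution $P$ and returns a sequence $X_P$. All its randomness comes from a random oracle that is shared among all inputs. Running times assume unit-cost real arithmetic.

\paragraph{Distances}
We write $\TV$ for total variation distance, $\KL$ for relative entropy, and
\[
H^2(p,q)=1-\int\sqrt{pq}=\tfrac12\int(\sqrt p-\sqrt q)^2
\]
for squared Hellinger distance. Recall that $\TV\le\sqrt2\,H$, that $\TV\le\sqrt{\KL/2}$ (Pinsker's inequality), and that $H^2$ is subadditive over independent coordinates. Applying $|\ln r|\le|r^{1/2}-r^{-1/2}|$ to $r=\sqrt{p/q}$ gives
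\begin{equation}\label{eq:log}
\int_{pq>0}\sqrt{pq}\,\ln^2(p/q)\le 8H^2(p,q).
\end{equation}

\paragraph{Coordinated sampling}
Ideal weighted min-wise hashing is a \emph{race}. Every element $y$ receives an independent exponential clock $\tau_y$, and the winner for $p$ minimizes $\tau_y/p(y)$. On a continuous space one uses a Poisson process of pairs $(y,\tau)$. The winners for $p$ and $q$ coincide with probability
\begin{equation}\label{eq:J}
J(p,q)=\int_{pq>0}\Big(\int\max\Big\{\frac{p(y')}{p(y)},\frac{q(y')}{q(y)}\Big\}\,dy'\Big)^{-1}dy,
\end{equation}
the probability Jaccard index~\cite{moulton,angel,lianantharam}. For uniform distributions on sets $A$ and $B$ it equals $|A\cap B|/|A\cup B|$. If $\TV(p,q)=\delta$, then $\frac{1-\delta}{1+\delta}\le J(p,q)\le1-\delta$. Since $1-J$ is a disagreement probability in a single coupling, it obeys the triangle inequality. Hence
\begin{equation}\label{eq:lip}
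|J(p,q)-J(p',q')|\le2\,\TV(p,p')+2\,\TV(q,q').
\end{equation}

\paragraph{Thinning at every scale}
An efficient sampler can keep only a few prefixes alive. It must therefore discard prefixes at a rate that follows $\ln P(x_{\le j})$, and this is where the runs for $P$ and $Q$ come apart. We blur the discarding rule over a window of width $\sigma$, once for every dyadic interval of positions. Each of the $\log k$ scales multiplies the cost by $e^{O(\sigma)}$ and the squared Hellinger distance by $1+O(\sigma^{-2})$. The choice $\sigma\approx\sqrt{\log k}$ gives cost $\exp(O(\log^{3/2}k))$.

For the lower bound we extract a width $\sigma_i$ for every scale from an arbitrary sampler. If the sampler makes $N$ queries, then $\sum_i\sigma_i=O(\log N)$. A scale of width $\sigma_i$ contributes $\Omega(\sigma_i^{-2})$ to the negative logarithm of the collision probability. The same exponent $3/2$ follows.

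\section{Coordinated sampling of sequences}\label{sec:main}

For the algorithm we pad with a fixed letter so that $k=2^d$. Fix $\sigma\ge2$. Let $\kappa(u)=\frac2\sigma\sin^2(\pi u/\sigma)$ on $[0,\sigma]$ and $\kappa(u)=0$ elsewhere. This is a probability density bounded by~$1$. The derivative of $\sqrt\kappa$ has squared $L_2$ norm $\pi^2/\sigma^2$, so
\begin{equation}\label{eq:kappa}
H^2\big(\kappa,\kappa(\cdot-s)\big)\le\frac{\pi^2s^2}{2\sigma^2}.
\end{equation}

We interleave letters with real numbers called \emph{tags}. A tagged block of height $0$ is a letter followed by a tag. A tagged block of height $h$ is two tagged blocks of height $h-1$ followed by a tag. Thus a block $y$ of height $d$ consists of a sequence $x\in\Sigma^k$ and one tag $\xi_I$ for every dyadic interval $I$.

The shared randomness is a \emph{proposal tree}, which does not depend on $P$. Its vertices are prefixes of blocks of height $d$. If the next position is a letter, the vertex has one child for each letter. If it is a tag, the vertex has one child for each point of an independent Poisson process on $\mathbb R$ with intensity $e^\xi d\xi$. These points are the logarithms of the arrival times of a unit-rate process, so they can be listed in increasing order. Figure~\ref{fig:alg} shows how we explore the tree.

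\begin{figure}[h]
\noindent{\sc Expand}$(z,h,a)$\\
{\bf Input:} a vertex $z$ of the proposal tree, a height $h$, an offset $a\ge0$.\\
{\bf Output:} a weighted list of tagged blocks of height $h$ that continue $z$.
\begin{enumerate}
\item If $h=0$, query the letters $v$ of $z$. Let $\mathcal L$ contain $(c,P(c\mid v))$ for each letter $c$ of positive probability.
\item If $h>0$, call {\sc Expand}$(z,h-1,a+1)$. For each returned pair $(y_1,w_1)$, call {\sc Expand}$(zy_1,h-1,0)$. For each pair $(y_2,w_2)$ returned by that call, put $(y_1y_2,w_1w_2)$ into $\mathcal L$.
\item For each $(y,w)\in\mathcal L$, list the children $\xi$ of $zy$ with $\xi<\ln w+a+\sigma$. Give $y\xi$ the weight $w\,e^{-\xi}\,\kappa(\xi-\ln w-a)$. Return all blocks of positive weight, with their weights.
\end{enumerate}
\caption{Recursive exploration of the proposal tree.}\label{fig:alg}
\end{figure}

The output of {\sc Expand}$(\emptyset,d,a)$ estimates the following distribution $\tilde P$. Let $a_I$ be the offset used for the interval $I$. Draw $x\sim P$, and then draw the tags from short intervals to long ones. Let $r_I$ be the joint density, given $x$, of the tags strictly inside $I$, with $r_I=1$ if $|I|=1$. The tag $\xi_I$ is drawn from the density
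\begin{equation}\label{eq:tags}
\kappa(\xi_I-\ln w_I-a_I),\qquad\text{where}\quad w_I=P(x_I\mid x_{<I})\;r_I\;\exp\Big(-\sum_{I'\subsetneq I}\xi_{I'}\Big).
\end{equation}
Let $R_P^x$ be the law of the tags given $x$. Let $\tilde p$ be the density of $\tilde P$, and let $\Xi(y)$ be the sum of the tags of $y$.

\begin{lemma}\label{lem:expand}
The call {\sc Expand}$(\emptyset,d,a)$ has the following properties.
\begin{enumerate}
\item[(a)] It returns the leaves $y$ of the proposal tree with $\tilde p(y)>0$, with weights $w(y)=\tilde p(y)e^{-\Xi(y)}\le e^{-a}$.
\item[(b)] For every function $|F|\le1$, the sum $\sum_yw(y)F(y)$ has mean $\int F\,d\tilde P$ and variance at most $4e^{-a}$.
\item[(c)] Let $C$ be the number of queries plus the number of listed points. Then $(\E C^2)^{1/2}\le e^a(15e^\sigma)^{d+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the height. The claims apply to a recursive call with $P$ replaced by the conditional law of its block.

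(a) By induction, the weight of a block in the list $\mathcal L$ for $I$ is $w_I$. Step 3 multiplies it by $e^{-\xi_I}$ and by the density of $\xi_I$. A positive weight requires $\xi>\ln w+a$, and $\kappa\le1$.

(b) Condition on $\mathcal L$. By Campbell's formulas for Poisson processes~\cite{last}, the conditional mean is
\[
\sum_{(y,w)\in\mathcal L}w\bar F(y),\qquad \bar F(y)=\int F(y\xi)\,\kappa(\xi-\ln w-a)\,d\xi ,
\]
and the conditional variance is at most $e^{-a}\sum_{\mathcal L}w$. Since $w$ is a function of $y$, the function $\bar F$ is fixed, and $|\bar F|\le1$. For height $0$ the list $\mathcal L$ is deterministic and we are done.

For positive height, condition on the output of the first recursive call. The other calls use disjoint subtrees and are independent. The mean is correct by induction. These calls contribute variance at most $4\,\E\sum w_1^2\le4e^{-a-1}$. Their conditional mean has the form $\sum w_1F_1(y_1)$ with $|F_1|\le1$, so it has variance at most $4e^{-a-1}$. The total is at most $(1+8/e)e^{-a}\le4e^{-a}$.

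(c) By the proof of (b), $\sum_{\mathcal L}w$ has mean $1$ and second moment at most $5$. Given $\mathcal L$, the number of points listed in Step 3 is Poisson with mean $e^{a+\sigma}\sum_{\mathcal L}w$. Its $L_2$ norm is therefore at most $3e^{a+\sigma}$. Let $T(h,a)$ be the largest $L_2$ norm of the cost of a call. Then $T(0,a)\le4e^{a+\sigma}$, and Minkowski's inequality, applied conditionally on the first call, gives
\[
T(h,a)\le T(h-1,a+1)+3e^{a+1+\sigma}\,T(h-1,0)+3e^{a+\sigma}.
\]
The claim follows.
\end{proof}

\subsection{Lower bound}

Before completing the sampler, we show that its quasi-polynomial cost cannot be avoided.

\begin{theorem}\label{thm:lb}
There are absolute constants $c>0$ and $k_0$ with the following property. Let $N\ge k\ge k_0$ and $\alpha,\delta\in(0,1]$. Consider a sampler for distributions on $\{-1,1\}^k$ that, on every input $P$, makes at most $N$ queries in expectation and has output law within total variation distance $\alpha/8$ of $P$. If $\Pr[X_P=X_Q]\ge\alpha$ whenever $\TV(P,Q)\le\delta$, then
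\[
\ln\frac4\alpha\ \ge\ c\,\delta^2\,\frac{\ln^3k}{\ln^2N}.
\]
\end{theorem}
\begin{proof}
We may assume $\alpha\ge16/k$ and $\ln N\le\ln^2k$, since otherwise the claim is immediate.

\paragraph{Step 1: The hard inputs.}
Let $g=(g_v)$ have one real coordinate for each prefix $v$ with $|v|<k$, and let $\gamma$ be the standard Gaussian measure on such vectors. Define
\[
P_g(x_j\mid x_{<j})=\phi(x_j\,g_{x_{<j}}),\qquad\phi(s)=1/(1+e^{-s}).
\]
Let $(g,g')$ be two standard Gaussian vectors with correlation $e^{-t_0}$ in each coordinate, where $t_0=\delta^2/k$. The relative entropy between coins with parameters $\phi(s)$ and $\phi(s')$ is at most $(s-s')^2/8$. The chain rule gives $\E\,\KL(P_g\|P_{g'})\le k\cdot2t_0/8=\delta^2/4$. By the inequalities of Pinsker and Markov, $\TV(P_g,P_{g'})\le\delta$ with probability at least $7/8$.

Put $\zeta_j=x_jg_{x_{<j}}$. Call $(x,g)$ \emph{typical} if $\sum_{j\in I}\zeta_j\ge|I|/4$ for every interval $I$ of length at least $\sqrt k$. If $g\sim\gamma$ and $x\sim P_g$, the $\zeta_j$ are independent, each with density $2\phi$ relative to a standard Gaussian $G$. They are sub-Gaussian, with mean $2\E\phi'(G)\ge\frac12\E(1-G^2/4)=3/8$. So $(x,g)$ is typical with probability at least $1-k^2e^{-\Omega(\sqrt k)}\ge1-1/k$.

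Write $X(g)$ for the output on $P_g$. Let $\mathcal A$ be the event that $X(g)=X(g')$ and that both $(X(g),g)$ and $(X(g'),g')$ are typical. Then
\[
\Pr[\mathcal A]\ge\tfrac78\alpha-2\big(\tfrac\alpha8+\tfrac1k\big)\ge\tfrac\alpha2 .
\]
For a value $\omega$ of the random oracle, let $N_\omega$ be the expected number of queries when $g\sim\gamma$. The quantity $\Pr[\mathcal A\mid\omega]-\alpha N_\omega/(4N)$ has mean at least $\alpha/4$. We can thus fix $\omega$ with
\[
p:=\Pr[\mathcal A\mid\omega]\ge\alpha/4,\qquad N_\omega\le4N/\alpha .
\]
The sampler is now deterministic. We let it also query every proper prefix of its output, so it makes at most $5N/\alpha$ queries in expectation.

\paragraph{Step 2: An entropy budget.}
The law of $(g,g')$ given $\mathcal A$ is symmetric. Its marginal $\mu$ has density $f\le1/p$ relative to $\gamma$. Let $G_0,G_1,\dots$ be the stationary Markov chain whose consecutive pairs have this law. Almost surely all $X(G_i)$ are equal and all pairs $(X(G_i),G_i)$ are typical.

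We compare it with the stationary Gaussian chain whose consecutive pairs have the unconditioned law of $(g,g')$. The relative entropy between the laws of the first $n\ge1$ steps is
\[
\KL(\mu\|\gamma)+n\big(\ln(1/p)-\KL(\mu\|\gamma)\big)\le n\ln(1/p).
\]
In the Gaussian chain, given the states at times $0$ and $2^{m+1}$, the state at time $2^m$ has independent Gaussian coordinates of variance $\tanh(2^mt_0)$. Call this conditional law the \emph{bridge}. Let $D_m$ be the expected relative entropy of the law of $G_{2^m}$ given $(G_0,G_{2^{m+1}})$, relative to the bridge with the same endpoints.

Take $n$ a power of two. Reveal the endpoints, then the midpoint, then the quarter points, and so on. Both chains are Markov, so the chain rule produces $n/2^{m+1}$ terms equal to $D_m$. Letting $n$ grow gives
\begin{equation}\label{eq:budget}
\sum_{m\ge0}\frac{D_m}{2^{m+1}}\le\ln\frac1p\le\ln\frac4\alpha .
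\end{equation}

\paragraph{Step 3: Few queries force narrow scales.}
For a prefix $v$, let $g^v$ consist of the coordinates of $g$ outside the subtree of $v$. The subtree includes $v$ itself. Define
\[
f_v(g^v)=\E_\gamma\big[f(g)\,\mathbf 1\{X(g)\text{ starts with }v\}\ \big|\ g^v\big].
\]
For any pair $(x,g)$ and $j<k$, let $O_j=(x_{\le j},g^{x_{\le j}})$ and $u_j=-\ln f_{x_{\le j}}(g^{x_{\le j}})$. Note that $O_j$ determines $O_1,\dots,O_{j-1}$. From now on $g\sim\mu$ and $x=X(g)$. Then $O_j$ has density $e^{-u_j}$ relative to counting measure times Gaussian measure, and $u_j\ge\ln p$.

Suppose $f_v(g^v)>0$. For some values of the remaining coordinates, the sampler queries the subtree of $v$. Until the first such query its run depends only on $g^v$, so it makes that query for all values of the remaining coordinates. The subtrees at depth $j$ are disjoint. Hence
\[
\E e^{u_j}=\sum_{|v|=j}\gamma(f_v>0)\le5N/\alpha .
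\]
By Jensen's inequality, $\E u_j-\ln p\le\ln(20N/\alpha^2)\le3\ln N$.

Choose $L$ with $3^L<k\le3^{L+1}$, and split $\{1,\dots,3^L\}$ recursively into thirds. For a resulting interval $K$, let $U_K=\min_{j\in K}u_j$. If $K$ has thirds $K^-,K^0,K^+$, in this order, let $\Delta_K=U_{K^+}-U_{K^-}$. Then
\[
\tfrac13\big(U_{K^-}+U_{K^0}+U_{K^+}\big)-U_K\ge\tfrac13|\Delta_K|.
\]
Average over the intervals of each length and sum over the lengths. The left side telescopes, and we obtain
\[
\sum_{i=0}^{L-1}\ \operatorname*{avg}_{|K|=3^{i+1}}\E|\Delta_K|\le9\ln N .
\]
At most $L/6$ of these averages exceed $54\ln N/L$, and at least $L/3$ indices satisfy $3^i\ge\sqrt k$. Put $s_0=108\ln N/L\ge1$ and call $K$ \emph{narrow} if $\E|\Delta_K|\le s_0$. By Markov's inequality there are at least $L/6$ \emph{good lengths} $\ell=3^i\ge\sqrt k$ for which at least half of the intervals of length $3\ell$ are narrow.

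\paragraph{Step 4: A narrow interval detects a small shift.}
Fix a narrow interval $K$ of length $3\ell$ with $\ell\ge\sqrt k$, and put $s=64s_0$. Let $S$ be the map that keeps $x$ and adds $x_js/\ell$ to $g_{x_{<j}}$ for every $j\in K^0$. For fixed $x$ this is a translation of Euclidean length $s/\sqrt\ell$. It leaves $O_j$ unchanged for $j\in K^-$. For $j\in K^+$ it acts on $O_j$ as a bijection that preserves Lebesgue measure. Let $\nu$ be the law of $O=O_{\max K}$. We claim that
\begin{equation}\label{eq:detect}
\tau:=\TV(\nu,S\nu)\ge1/5 .
\end{equation}

For $j\in K^+$, let $\rho_j$ be the Lebesgue density of $O_j$ under $\nu$. Under $S^{-1}\nu$ its density is $\rho_j\circ S$. Let $\mathcal B$ be the event that $\rho_j(SO_j)<\rho_j(O_j)/2$ for some $j\in K^+$. Splitting $\mathcal B$ according to the first such $j$ shows that $(S^{-1}\nu)(\mathcal B)\le\nu(\mathcal B)/2$. Since $\TV(\nu,S^{-1}\nu)=\tau$, we get $\nu(\mathcal B)\le2\tau$.

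The density $\rho_j$ is $e^{-u_j}$ times a standard Gaussian density. By typicality, $S$ lowers the logarithm of the Gaussian factor by at least $\frac s\ell\sum_{i\in K^0}\zeta_i\ge s/4$. So outside $\mathcal B$, the map $S$ lowers every $u_j$ with $j\in K^+$ by at least $s/4-\ln2\ge15s_0$. Therefore $\Delta_K(SO)\le\Delta_K(O)-15s_0$ outside $\mathcal B$.

On the other hand, $|\Delta_K(O)|>7s_0$ has probability at most $1/7$, and $|\Delta_K(SO)|>7s_0$ has probability at most $1/7+\tau$. Almost surely one of these two events or $\mathcal B$ occurs. Thus $2/7+3\tau\ge1$, which proves \eqref{eq:detect}.

\paragraph{Step 5: Every good length uses part of the budget.}
Fix a good length $\ell$. Let $m$ be the least integer for which $t=2^mt_0$ satisfies $t\ell\ge50s^2$. Since $t_0\ell\le1$, we have $m\ge1$ and $t\ell<100s^2$. Lengths differ by factors of at least $3$, so different good lengths give different $m$. Since $s=O(\ln k)$ and $\ell\ge\sqrt k$, we also have $t\le1$, and so $\tanh t\ge t/2$.

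Condition on $(G_0,G_{2^{m+1}})$, which fixes the common output $x$. Reveal $g=G_{2^m}$ in batches, going through the intervals $K$ of length $3\ell$ from left to right. The batch of $K$ consists of the coordinates in the subtree of $x_{<K}$ that lie outside the subtree of $x_{\le\max K}$. The bridge is a product measure, so the chain rule gives $D_m\ge\sum_KD_{m,K}$. Here $D_{m,K}$ is the expected conditional relative entropy of the batch of $K$, given the endpoints and the earlier batches.

Let $K$ be narrow. The variable $O$ of Step 4 is determined by the endpoints and the batches up to $K$. Let $\nu'$ be its law when the batch of $K$ is drawn from the bridge instead. Pinsker's inequality gives $\TV(\nu,\nu')\le\sqrt{D_{m,K}/2}$. The map $S$ moves only coordinates in this batch, by a vector that the endpoints determine. Comparing two translated Gaussians gives
\[
\TV(\nu',S\nu')\le\frac{s/\sqrt\ell}{2\sqrt{\tanh t}}\le\frac1{10}.
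\]
Now \eqref{eq:detect} and the triangle inequality yield $1/5\le2\sqrt{D_{m,K}/2}+1/10$, that is, $D_{m,K}\ge1/200$.

There are at least $3^L/(6\ell)\ge k/(18\ell)$ narrow intervals. Hence
\[
\frac{D_m}{2^{m+1}}\ge\frac{k}{3600\,\ell}\cdot\frac{t_0}{2t}\ge\frac{\delta^2}{720000\,s^2}.
\]
We sum over the good lengths and apply \eqref{eq:budget}. This gives $\ln(4/\alpha)=\Omega(\delta^2L/s^2)=\Omega(\delta^2L^3/\ln^2N)$.
\end{proof}

\subsection{Upper bound}

The sampler runs the race on the output of {\sc Expand}. The main point is that the tags add very little to the difference between two distributions. Let
\[
b=8\pi^2/\sigma^2,\qquad\Gamma=(1+b)^{d+1}-1 .
\]

\begin{lemma}\label{lem:stable}
For all $P$ and $Q$ we have $|J(\tilde P,\tilde Q)-J(P,Q)|\le3\sqrt\Gamma\,H(P,Q)$.
\end{lemma}
\begin{proof}
Fix $x$ with $P(x)Q(x)>0$, and let $\ell_I=\ln\frac{P(x_I\mid x_{<I})}{Q(x_I\mid x_{<I})}$. Let $h_I$ be the squared Hellinger distance between the laws of $(\xi_{I'})_{I'\subseteq I}$ under $R_P^x$ and $R_Q^x$. Let $r$ and $r'$ be the two densities of the tags strictly inside $I$. Given $x$, the tags in the two halves $I_0,I_1$ of $I$ are independent. So $H^2(r,r')\le h_{I_0}+h_{I_1}$, where the right side is read as $0$ if $|I|=1$.

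By \eqref{eq:tags}, the two conditional densities of $\xi_I$ differ by a translation of $\ell_I+\ln(r/r')$. Using \eqref{eq:kappa}, and then \eqref{eq:log},
\[
h_I\le H^2(r,r')+\frac{\pi^2}{2\sigma^2}\int\sqrt{rr'}\,\big(\ell_I+\ln(r/r')\big)^2
\le(1+b)(h_{I_0}+h_{I_1})+\frac b8\,\ell_I^2 .
\]
Consequently $H^2(R_P^x,R_Q^x)\le\frac b8\sum_I(1+b)^{\mathrm{depth}(I)}\ell_I^2$, where the whole interval has depth $0$.

We now sum over $x$. Let $B_j=\sum_{|v|=j}\sqrt{P(v)Q(v)}$ and let $I=(i,j]$. Summing out the letters after $I$ contributes a factor of at most $1$. We then apply \eqref{eq:log} to the two conditional laws of $x_I$, for each prefix, and obtain
\[
\sum_x\sqrt{P(x)Q(x)}\,\ell_I^2\le8(B_i-B_j).
\]
Over the intervals of one depth, the right side telescopes to $8H^2(P,Q)$. Therefore
\begin{equation}\label{eq:tagdist}
\sum_x\sqrt{P(x)Q(x)}\,H^2(R_P^x,R_Q^x)\le b\sum_{i=0}^d(1+b)^iH^2(P,Q)=\Gamma H^2(P,Q).
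\end{equation}

Let $R^x=R_P^x$ if $P(x)\ge Q(x)$, and $R^x=R_Q^x$ otherwise. Obtain $P^*$ and $Q^*$ from $P$ and $Q$ by attaching tags with this common law. The tags cancel in \eqref{eq:J}, so $J(P^*,Q^*)=J(P,Q)$. By Cauchy--Schwarz and \eqref{eq:tagdist},
\[
\TV(\tilde P,P^*)+\TV(\tilde Q,Q^*)=\sum_x\min\{P(x),Q(x)\}\,\TV(R_P^x,R_Q^x)\le\sqrt{2\Gamma}\,H(P,Q).
\]
The lemma follows from \eqref{eq:lip}.
\end{proof}

\begin{theorem}\label{thm:ub}
For all $\sigma\ge2$ and $\eta\in(0,1)$ there is a sampler that makes $k^{O(\sigma)}/\eta^2$ queries and takes time $|\Sigma|\,k^{O(\sigma)}/\eta^2$, both in expectation. It returns a tagged sequence $Y_P$ whose letters $X_P$ have law exactly $P$. For all $P$ and $Q$,
\[
\big|\Pr[Y_P=Y_Q]-J(P,Q)\big|\le3\sqrt\Gamma\,H(P,Q)+\eta .
\]
In particular, for $\varepsilon\in(0,1)$, with $k^{O(\sqrt{\log k}/\varepsilon)}$ queries the right side is at most $\varepsilon$, and then
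\[
\Pr[X_P=X_Q]\ge J(P,Q)-\varepsilon\ge\frac{1-\TV(P,Q)}{1+\TV(P,Q)}-\varepsilon .
\]
\end{theorem}
\begin{proof}
Put $a=2\ln(22/\eta)$, and give each leaf of the proposal tree a shared exponential clock. Run {\sc Expand}$(\emptyset,d,a)$ and let $Z=\sum_yw(y)$. With probability $\min\{1,Z\}$, return the winner of the race with weights $w$. Otherwise repeat the following \emph{correction trial}, with fresh randomness, until it returns.
\begin{enumerate}
\item Draw $y\sim\tilde P$ directly, using $k$ queries and \eqref{eq:tags}.
\item Generate a new proposal tree with $y$ planted in it. That is, add each tag of $y$ as an extra point to the Poisson process at the preceding prefix of $y$.
\item Run {\sc Expand}$(\emptyset,d,a)$ on this tree to get a total weight $Z'$. Return $y$ with probability $(1-1/Z')_+$.
\end{enumerate}

\paragraph{Distribution and cost.}
The leaves of the proposal tree $\mathcal T$ have intensity $e^{\Xi(y)}$, and $w(y)e^{\Xi(y)}=\tilde p(y)$. The Mecke formula~\cite{last}, applied once for each tag, gives
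\[
\E\,F(\mathcal T',y)=\E\sum_{y\in\mathcal T}w(y)F(\mathcal T,y)\qquad\text{for all }F\ge0,
\]
where $(\mathcal T',y)$ on the left is the planted pair. Thus one trial returns with the sub-probability law $\E[(1-1/Z)_+\sum_yw(y)\delta_y]$, which has mass $\beta=\E(Z-1)_+$.

Since $\E Z=1$, the correction is entered with probability $\E(1-Z)_+=\beta$. So it contributes exactly this sub-probability law to the output. The race contributes $\E[\min\{1,1/Z\}\sum_yw(y)\delta_y]$. By Lemma~\ref{lem:expand}(b) the two add up to $\tilde P$, and hence $X_P\sim P$.

The expected number of trials is $\beta\cdot\beta^{-1}=1$. The expected cost of {\sc Expand} in a trial is $\E[ZC]\le(5\E C^2)^{1/2}$. Lemma~\ref{lem:expand}(c) now gives the stated cost. We also note that $\beta=\frac12\E|Z-1|\le e^{-a/2}$.

\paragraph{Collisions.}
Given the tree, the two races have the same winner with probability $\hat J=J(w^P,w^Q)$. Here \eqref{eq:J} is applied to the two weight vectors, and $\hat J=0$ if they share no leaf. By the bound on $\beta$,
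\[
|\Pr[Y_P=Y_Q]-\E\hat J|\le2e^{-a/2}.
\]

Let $\theta=\tilde p/(\tilde p+\tilde q)$. By Lemma~\ref{lem:expand}(a), every returned leaf has $w^P/(w^P+w^Q)=\theta$. Let $\lambda$ and $\hat\lambda$ be the images under $\theta$ of the measures $\tilde P+\tilde Q$ and $\sum_y(w^P(y)+w^Q(y))\delta_y$. Formula \eqref{eq:J} becomes
\[
J(\tilde P,\tilde Q)=\int_{(0,1)}\frac{\theta(1-\theta)}{M(\theta)}\,d\lambda(\theta),\qquad
M(\theta)=\int_{[0,1]}\max\{\theta'(1-\theta),\,\theta(1-\theta')\}\,d\lambda(\theta').
\]
The same formulas with $\hat\lambda$ define $\hat M$ and give $\hat J$. Note that $M(\theta)\ge\max\{\theta,1-\theta\}\ge1/2$.

By Lemma~\ref{lem:expand}(b), $\E|\int F\,d(\hat\lambda-\lambda)|\le4e^{-a/2}$ for every fixed $|F|\le1$. The integrand defining $M$ is bounded by $1$ and is $1$-Lipschitz in $\theta'$. So, for all $\theta$ simultaneously,
\[
|\hat M(\theta)-M(\theta)|\le A:=\big|(\hat\lambda-\lambda)[0,1]\big|+\int_0^1\big|(\hat\lambda-\lambda)(u,1]\big|\,du,
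\]
and $\E A\le8e^{-a/2}$. Replacing $\hat M$ by $M$ changes $\hat J$ by at most $2A\hat J\le2A$. Replacing $\hat\lambda$ by $\lambda$ afterwards changes it by at most $4e^{-a/2}$ in expectation. Altogether,
\[
|\Pr[Y_P=Y_Q]-J(\tilde P,\tilde Q)|\le22e^{-a/2}=\eta,
\]
and Lemma~\ref{lem:stable} gives the first bound.

Finally, take $\eta=\varepsilon/2$ and $\sigma=80\sqrt{d+1}/\varepsilon$. Then $b(d+1)\le1$, so $\Gamma\le2b(d+1)$ and $3\sqrt\Gamma\le12\pi\varepsilon/80<\varepsilon/2$.
\end{proof}

\subsection{Discussion}

\begin{corollary}
Fix $\varepsilon\in(0,1/2]$ and let $|\Sigma|\ge2$. The optimal expected number of queries of an exact sampler with $\Pr[X_P=X_Q]\ge J(P,Q)-\varepsilon$ for all $P,Q$ on $\Sigma^k$ is $k^{\Theta(\sqrt{\log k})}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:ub} gives the upper bound. If $\TV(P,Q)\le1/7$ then $J(P,Q)\ge3/4$, so Theorem~\ref{thm:lb} applies with $\delta=1/7$ and $\alpha=1/4$.
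\end{proof}

Both theorems also apply to polynomial budgets. By Theorem~\ref{thm:lb}, every exact sampler with $k^{O(1)}$ queries has inputs at distance at most $0.01$ on which it collides with probability only $k^{-\Omega(1)}$. In the other direction, fix $\varepsilon>0$ and take $\sigma=\Theta(1/\sqrt\varepsilon)$ in Theorem~\ref{thm:ub}. Since $1-J\le2\sqrt2H$, we obtain
\[
\Pr[X_P\ne X_Q]\le O(k^\varepsilon)\,H(P,Q)+\eta
\]
with $k^{O(1/\sqrt\varepsilon)}/\eta^2$ queries. Letter-by-letter sampling loses a factor of $\sqrt k$ here, already for independent bits.

The tags serve as a fingerprint. Comparing the letters alone can only raise the collision probability. Comparing the tags as well gives a two-sided estimate of $J$, and for this they can be hashed to $\log_2(1/\eta)$ bits at a further additive error of $\eta$.

\section{Extensions}\label{sec:ext}

\paragraph{Approximate queries.}
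Suppose a randomized procedure estimates $P(\cdot\mid v)$ with expected total variation error at most $\eta/k$ whenever $P(v)>0$. Run it at most once per prefix, independently of the sampler's other randomness. Its answers define a random distribution $P'$, and a step-by-step coupling gives $\E\,\TV(P,P')\le\eta$. Apply Theorem~\ref{thm:ub} to $P'$. The output law is within $\eta$ of $P$, and by \eqref{eq:lip} the collision bound worsens by at most $4\eta$.

\paragraph{Structural roles.}
Let a graph with $n$ nodes and $m$ edges have node labels in $\Sigma$, and let $P_u$ be the law of the label sequence of a $k$-step random walk from $u$. A query takes time $O(k(m+n))$: propagate the walk distribution, keeping at each step only the nodes with the required label. Independent repetitions of Theorem~\ref{thm:ub} give an embedding of $u$ whose coordinates are label sequences of actual walks, with fingerprints. For any two nodes $u,u'$, in the same graph or in different graphs, each coordinate agrees with probability $J(P_u,P_{u'})\pm\varepsilon$. For fixed $\varepsilon$, the number of queries is polynomial in $n$ up to $k=\exp(\log^{2/3}n)$, and it is $n^{o(1)}$ for polylogarithmic $k$.

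The three objectives of~\cite{cologne} extend in the same way. Let $\mathbf f_u[x]$ count the walks from $u$ with label sequence $x$. Sums of $\mathbf f_u[x]$ over the extensions of a prefix are computed by the same propagation, which gives $L_1$ sampling. Sums of $\mathbf f_u[x]^2$ are computed by propagating pairs of equally labeled walks, which gives $L_2$ sampling. For $L_0$ sampling we count the extensions with $\mathbf f_u[x]>0$. These are the words of a given length accepted by a nondeterministic automaton, and their number has a fully polynomial randomized approximation scheme~\cite{acjr}.

\paragraph{Min-wise hashing of implicit sets.}
Consider any family of nonempty sets $A\subseteq\{0,1\}^k$ with such an approximation scheme for the number of elements having a given prefix. The perfect matchings of a bipartite graph are an example~\cite{jsv}. For fixed $\varepsilon$ we obtain, in quasi-polynomial time, an almost uniform element of $A$ with a fingerprint, such that the outputs for $A$ and $B$ agree with probability $|A\cap B|/|A\cup B|\pm\varepsilon$.

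The lower bound also holds for sets, even with exact counts. Given $P$ on binary sequences, round its next-letter probabilities to multiples of $2^{-r}$, where $r=\lceil2\log_2k\rceil$. The result $P'$ has $\TV(P,P')\le1/k$. Encode
\[
A_P=\{(x,i):0\le i<2^{rk}P'(x)\}
\]
by strings of length $k(r+1)$. A uniform element of $A_P$ has $x\sim P'$, and each prefix count takes at most $k$ queries to $P$. The Jaccard similarity of $A_P$ and $A_Q$ is $(1-\delta')/(1+\delta')$, where $\delta'=\TV(P',Q')$. Theorem~\ref{thm:lb} therefore shows that $k^{\Omega(\sqrt{\log k})}$ counting queries are necessary.

\section{Previous work}\label{sec:prev}

\subsection{Coordinated sampling}
Coordinated, or correlated, sampling appears in similarity estimation~\cite{minwise}, in rounding~\cite{kt} and in parallel repetition~\cite{holenstein}. The race and its collision probability are analyzed in~\cite{moulton,angel,lianantharam}. Daliri, Musco and Suresh~\cite{daliri} apply such couplings to language models, one token at a time. Cesari and Colomboni~\cite{cesari} coordinate random subsets with prescribed marginals, bounding the expected symmetric difference rather than the probability that the outputs differ.

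Bun et al.~\cite{bun} relate efficient correlated sampling from arbitrary circuits to the nonexistence of one-way functions. Our model supplies exact conditional probabilities, and the lower bound needs no computational assumption. Hopkins et al.~\cite{hopkins} connect replicable estimation to tilings of small surface area, where efficient point location is a related difficulty.

\subsection{Node embeddings}
COLOGNE~\cite{cologne} coordinates the endpoints of walks, so its universe has only $n$ elements. Label sequences of walks are an established description of graphs and roles~\cite{kashima,role2vec}. If all $n$ distributions $P_u$ are known together, they can be coordinated in polynomial time by rejection sampling from their average. Those samples cannot be compared with samples from a graph that arrives later, which is the case our algorithm handles.

\subsection{Origins of the techniques}
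The use of Hellinger distance and of the $\sin^2$ density to accumulate small errors in quadrature comes from work on parallel repetition and spherical cubes~\cite{barak,korw}. The recursion resembles nested sequential Monte Carlo~\cite{nested}. The correction trial combines the planted particle of conditional sequential Monte Carlo~\cite{pmcmc} with the standard maximal coupling~\cite{thorisson}. Adding noise to every dyadic sum is the idea of the binary tree mechanism for private counting~\cite{dnpr,css}. With Gaussian noise its maximum error is also of order $\log^{3/2}k$, and we understand that Bairaktari and Larsen have recently shown this to be optimal. No privacy result is used in our proofs. The order of exposure in Step 2 is L\'evy's midpoint construction.

\section{Conclusions and future work}\label{sec:concl}

Coordinating a sample of length $k$ raises its query cost from $k$ to $k^{\Theta(\sqrt{\log k})}$. The results are asymptotic. The constants are large, the cost is exponential in $1/\varepsilon$, and we have not evaluated the sampler experimentally. Two questions remain.
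\begin{enumerate}
\item The hard inputs of Theorem~\ref{thm:lb} are walks on a weighted tree with exponentially many nodes. For label sequences in an $n$-node graph, is there a sampler with time polynomial in both $n$ and $k$?
\item With $k^{O(\sigma)}$ queries we lose a factor $k^{O(1/\sigma^2)}$ in Hellinger distance. For constant $\sigma$, Theorem~\ref{thm:lb} forces only a factor $\Omega(\sqrt{\log k})$. Which is the true rate?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{role2vec} N.~Ahmed, R.~Rossi, J.~Lee, T.~Willke, R.~Zhou, X.~Kong, H.~Eldardiry. Learning role-based graph embeddings. Preprint, 2018.
\bibitem{pmcmc} C.~Andrieu, A.~Doucet, R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. Royal Stat. Soc. B}, 2010.
\bibitem{angel} O.~Angel, Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.
\bibitem{acjr} M.~Arenas, L.~Croquevielle, R.~Jayaram, C.~Riveros. \#NFA admits an FPRAS. \emph{J. ACM}, 2021.
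\bibitem{barak} B.~Barak, M.~Hardt, I.~Haviv, A.~Rao, O.~Regev, D.~Steurer. Rounding parallel repetitions of unique games. \emph{FOCS}, 2008.
\bibitem{bavarian} M.~Bavarian, B.~Ghazi, E.~Haramaty, P.~Kamath, R.~Rivest, M.~Sudan. Optimality of correlated sampling strategies. \emph{Theory of Computing}, 2020.
\bibitem{minwise} A.~Broder, M.~Charikar, A.~Frieze, M.~Mitzenmacher. Min-wise independent permutations. \emph{JCSS}, 2000.
\bibitem{bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
\bibitem{cesari} T.~Cesari, R.~Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990.
\bibitem{css} T.-H.~Chan, E.~Shi, D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 2011.
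\bibitem{daliri} M.~Daliri, C.~Musco, A.~Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978.
\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem{holenstein} T.~Holenstein. Parallel repetition: simplification and the no-signaling case. \emph{Theory of Computing}, 2009.
\bibitem{hopkins} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, C.~Ye. Replicability in high dimensional statistics. \emph{FOCS}, 2024.
\bibitem{jsv} M.~Jerrum, A.~Sinclair, E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM}, 2004.
\bibitem{jvv} M.~Jerrum, L.~Valiant, V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, 1986.
\bibitem{kashima} H.~Kashima, K.~Tsuda, A.~Inokuchi. Marginalized kernels between labeled graphs. \emph{ICML}, 2003.
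\bibitem{korw} G.~Kindler, R.~O'Donnell, A.~Rao, A.~Wigderson. Spherical cubes and rounding in high dimensions. \emph{FOCS}, 2008.
\bibitem{kt} J.~Kleinberg, \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM}, 2002.
\bibitem{cologne} K.~Kutzkov. COLOGNE: Coordinated local graph neighborhood sampling. arXiv:2102.04770.
\bibitem{last} G.~Last, M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{lianantharam} C.~T.~Li, V.~Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.
\bibitem{moulton} R.~Moulton, Y.~Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. \emph{ICDM}, 2018.
\bibitem{nested} C.~Naesseth, F.~Lindsten, T.~Sch\"on. Nested sequential Monte Carlo methods. \emph{ICML}, 2015.
\bibitem{thorisson} H.~Thorisson. \emph{Coupling, Stationarity, and Regeneration}. Springer, 2000.
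\end{thebibliography}

\end{document}
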